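\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\oG}{\overline\Gamma}
\newcommand{\hf}{\widehat f}
\newcommand{\hg}{\widehat\gamma}

\title{The Strongest Wombling Boundary on a Closed Surface: Minimax Rates and Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wombling measures a spatial boundary by the average rate of change of a field across it, and the boundary is often chosen from the same data. We determine the cost of this choice on a closed oriented surface with $n$ quasi-uniform sites and Gaussian errors. For a field of H\"older smoothness $\beta$ whose largest average wombling measure over all closed curves is bounded away from zero, the minimax rate for estimating that maximum is $n^{-2(\beta-1)/(3\beta+5)}$, up to logarithms, if $1<\beta<3$. It is $(\log n/n)^{(\beta-1)/(2\beta+1)}$ if $\beta\ge3$. We then study a Whittle--Mat\'ern prior with smoothness $\nu$ and fixed parameters, for a smooth field whose maximum is attained on a smooth simple curve. The reported curve is the strongest one for the posterior mean among closed curves of bounded length. For $1<\nu<5/2$ its strength is overstated by an amount of exact order $n^{-2(\nu-1)/(3\nu+3)}$, and the coverage of its credible interval tends to zero. For $\nu>5/2$ and a nondegenerate maximum, the asymptotic coverage is at least nominal.
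\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A boundary in a spatial field is a curve across which the field changes quickly. Wombling makes this quantitative by averaging the normal derivative along the curve. Under a Gaussian process model that average has a tractable posterior distribution \citep[see, e.g.,][]{womble,bgs,bg,hbd}. \citet{lhb} recently developed posterior inference for pointwise derivatives of Whittle--Mat\'ern processes on compact manifolds, and left inference along curves for future work.

Posterior formulas take the curve as given, whereas finding it is much of the purpose of the analysis. Candidate curves are commonly drawn where the fitted surface is steep \citep[see, e.g.,][]{hsp}. A curve drawn in this way follows the noise as well as the field. We therefore ask how accurately the strength of the best boundary can be learned, and whether the usual credible interval survives the search for it.

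Earlier theory treats related but different targets. \citet{cg} obtain the minimax rate $n^{-\beta/(2\beta+1)}$ for the integral of a regression function over a known hypersurface. They and \citet{qiao} also study integrals associated with level sets, where the curve is determined pointwise by the field. \citet{rosa} give $L^2$ contraction rates for Mat\'ern priors on manifolds. In image analysis, \citet{ji} maximize ratios such as flux over length among closed curves by a graph algorithm. We know of no statistical rates for this maximum beyond the bound that follows from uniform estimation of the gradient, which is $(\log n/n)^{(\beta-1)/(2\beta+2)}$ \citep{stone}.

We give two answers for closed oriented surfaces with quasi-uniform sites and Gaussian errors. Theorem~\ref{thm:minimax} identifies the minimax exponent for every $\beta>1$, provided the maximum is bounded away from zero. When $\beta\ge3$, searching over all closed curves costs only a logarithm relative to knowing the curve. When $\beta<3$ it costs a power of $n$, and the exponent $2(\beta-1)/(3\beta+5)$ lies strictly between those for the gradient and for a known curve. Theorem~\ref{thm:bayes} shows that $\nu=5/2$ is the threshold for validity of the Mat\'ern credible interval on the strongest fitted curve. It assumes fixed prior parameters and a smooth field with a smooth simple optimal curve, and validity above the threshold also needs nondegeneracy.

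Both results rest on a stability inequality that holds simultaneously for all closed curves. Its scaling is that of the Larkin length for an elastic line in a random medium \citep{lo}; see \citet{dehp} for rigorous results on such models. Chaining over curves goes back to \citet{ls}. Our minimax lower bound hides a ridge along an unpredictable path. Such paths were introduced by \citet{bpp} and \citet{hm}, and were used for detection on lattices by \citet{achz}. What is added here is the local convexity argument that handles a rough unknown field, the matching lower bound, and the analysis of the posterior.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:stab} states the stability inequality. Sections~\ref{sec:minimax} and~\ref{sec:bayes} contain the main results, and Section~\ref{sec:special} gives examples. Proofs are in the appendices.

\section{Wombling measures on surfaces}\label{sec:setup}

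Let $(\MM,g)$ be a smooth, compact, connected, oriented surface without boundary, with distance $d$. Let $\{\lambda_l,\phi_l\}_{l\ge0}$ be an orthonormal eigensystem of $-\Delta$. We observe
\begin{equation}\label{eq:model}
Y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\tau^2),\qquad i=1,\dots,n.
\end{equation}
The sites are deterministic and \emph{quasi-uniform}: for a fixed $\kappa_0$, every point is within $\kappa_0n^{-1/2}$ of a site, and distinct sites are at least $n^{-1/2}/\kappa_0$ apart. Constants $c,C>0$ may change from line to line. They depend on $\MM$, $\kappa_0$, $\tau$ and the fixed parameters of the statement concerned, but not on $n$. We write $\lesssim$ and $\asymp$ for bounds up to such constants.

Curves are Lipschitz and may intersect themselves. Write $\ell(\gamma)$ for the length of $\gamma$, and $\mathbf n$ for its unit tangent rotated clockwise by a right angle.

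\begin{definition}
For $v\in C^1(\MM)$, the total and average wombling measures of $\gamma$ are
\[
\Gamma(v,\gamma)=\int_\gamma\langle\nabla v,\mathbf n\rangle_g\,d\ell=\int_\gamma *dv,\qquad \oG(v,\gamma)=\frac{\Gamma(v,\gamma)}{\ell(\gamma)} .
\]
The \emph{boundary strength} of $v$ is $\Theta(v)=\sup_\gamma\oG(v,\gamma)$, the supremum being over all nonconstant closed curves.
\end{definition}

We use closed curves because over open arcs the supremum is just $\|\nabla v\|_\infty$, approached by arcs shrinking to a point. The map $\Theta$ is a seminorm and $\Theta(v)\le\|\nabla v\|_\infty$. In dynamical terms, $\Theta(v)^2/2$ is the Ma\~n\'e critical value of the magnetic potential $*dv$ \citep[see][]{cipp}, although we use nothing from that theory. We write $\Gamma_\gamma$ for the linear functional $v\mapsto\Gamma(v,\gamma)$.

\section{Stability under noise}\label{sec:stab}

Fix $s>2$. For $0<\delta\le1$ and a linear functional $\Lambda$, set
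\[
\|v\|_\delta^2=\sum_l(1+\delta^2\lambda_l)^s\langle v,\phi_l\rangle_{L^2}^2,\qquad \|\Lambda\|_\delta^*=\sup\{\Lambda(v):\|v\|_\delta\le1\}.
\]

\begin{definition}\label{def:noise}
Let $e=e_0+\sum_i\epsilon_ie_i$ with deterministic $e_0,\dots,e_n\in C^1(\MM)$. We call $e$ a \emph{noise at resolution $\delta$} if, for a fixed $K$,
\[
\EE\,\Lambda(e)^2\le Kn^{-1}(\|\Lambda\|_\delta^*)^2
\]
for every continuous linear functional $\Lambda$ on $C^1(\MM)$.
\end{definition}

This covers both local polynomial smoothing and the Mat\'ern posterior mean. The gradient of such a noise has size at most of order
\[
\omega=(n\delta^4)^{-1/2}
\]
at each point. Integration along a curve reduces this, unless the curve lingers in one place. We call $\gamma:[0,T]\to\MM$ \emph{$A$-regular} if its speed is at most $A$ and, for all $b>0$, it spends time at most $Ab$ in any ball of radius $b$.

\begin{lemma}\label{lem:trace}
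Fix $A$ and $1/2<\vartheta<\min(1,s-3/2)$, and let $\delta$ be small. Let $\gamma,\gamma':[0,T]\to\MM$ be $A$-regular, and either both closed or with the same endpoints. With $d_\infty=\sup_td(\gamma(t),\gamma'(t))$,
\[
\|\Gamma_\gamma\|_\delta^*\le C\Big(\frac{T}{\delta^3}\Big)^{1/2},\qquad
\|\Gamma_\gamma-\Gamma_{\gamma'}\|_\delta^*\le C\Big(\frac{T}{\delta^3}\Big)^{1/2}\Big(\frac{d_\infty}{\delta}\Big)^{\vartheta}.
\]
\end{lemma}

\begin{theorem}[Stability]\label{thm:stab}
There are $T_0,c_0>0$, depending only on $\MM$, with the following property. Fix $0<a\le R$. Let $u\in C^3(\MM)$ and $\delta\le T\le T_0$ satisfy
\begin{equation}\label{eq:T}
a\le\Theta(u)\le R,\qquad T\|\Delta u\|_\infty+T^2\|\nabla\Delta u\|_\infty\le c_0\Theta(u).
\end{equation}
Let $e$ be a noise at resolution $\delta$ with $\omega\sqrt{\log n}\le c$, where $c$ is small enough, and put
\[
r=\omega^{4/3}+\omega\sqrt{\delta\log n/T}.
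\]
For large $n$, with probability at least $1-n^{-2}$, every closed curve satisfies
\begin{equation}\label{eq:stab}
2|\oG(e,\gamma)|\le\Theta(u)-\oG(u,\gamma)+Cr .
\end{equation}
On the same event $|\Theta(u+e)-\Theta(u)|\le Cr$, and every closed curve satisfies
\begin{equation}\label{eq:stab2}
|\oG(e,\gamma)|\le\Theta(u+e)-\oG(u+e,\gamma)+Cr.
\end{equation}
\end{theorem}

The power $4/3$ has a simple reading. A curve that wanders with slope $\theta$ can collect noise of order $\omega\sqrt\theta$ per unit length. It pays $\theta^2$ for its extra length, and the difference is largest when both are of order $\omega^{4/3}$.

\section{Minimax rates}\label{sec:minimax}

Let $C^\beta$ be the H\"older space with $\lceil\beta\rceil-1$ derivatives, normed so that $\|\nabla f\|_\infty\le\|f\|_{C^\beta}$. Define
\[
\mathcal F=\{f:\|f\|_{C^\beta}\le R,\ \Theta(f)\ge a\},\qquad
\mathcal R_n=\inf_{\widehat\Theta}\sup_{f\in\mathcal F}\EE_f|\widehat\Theta-\Theta(f)|,
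\]
where the infimum is over all estimators. Put
\[
\rho=\begin{cases}\dfrac{2(\beta-1)}{3\beta+5},&1<\beta<3,\\[2ex]\dfrac{\beta-1}{2\beta+1},&\beta\ge3,\end{cases}
\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\rho}.
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\beta>1$ and $a>0$, and let $R/a$ exceed a constant depending on $\MM$ and $\beta$. For large $n$:
\begin{enumerate}
\item[(i)] if $1<\beta<3$, then $c\,(n\log^2n)^{-\rho}\le\mathcal R_n\le Cr_n$;
\item[(ii)] if $\beta\ge3$, then $c\,r_n\le\mathcal R_n\le Cr_n$.
\end{enumerate}
The lower bound in (i) also holds with $\mathcal F$ replaced by any fixed $C^\beta$-neighborhood of any smooth $f_0$ for which $\Theta(f_0)>0$ is attained on a smooth simple closed curve.
\end{theorem}

The last assertion shows that the slow rate is not caused by ties between distant curves. It occurs around every isolated smooth simple boundary.

The upper bound is attained by $\min\{\Theta(\hf),R\}$, where $\hf$ is a local polynomial smoother with bandwidth $\delta=r_n^{1/(\beta-1)}$, defined in Appendix~\ref{app:minimax}. The same fit gives a guarantee for a curve chosen in any manner.

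\begin{theorem}[Simultaneous error bound]\label{thm:simul}
Let $\beta>1$ and let $n$ be large. For every $f\in\mathcal F$, with probability at least $1-n^{-2}$, we have $|\Theta(\hf)-\Theta(f)|\le Cr_n$ and
\[
|\oG(\hf,\gamma)-\oG(f,\gamma)|\le\Theta(\hf)-\oG(\hf,\gamma)+Cr_n\quad\text{for every closed curve }\gamma.
\]
\end{theorem}

The difference on the right is computed from the data. In particular, a curve that is within $r_n$ of optimal for $\hf$ is within $Cr_n$ of optimal for $f$. For comparison, on one fixed smooth closed curve Lemma~\ref{lem:trace} bounds the error by $C\{\delta^{\beta-1}+(n\delta^3)^{-1/2}\}$, which is of order $n^{-(\beta-1)/(2\beta+1)}$ at the best bandwidth.

\section{Bayesian inference}\label{sec:bayes}

Give $f$ the spectral Whittle--Mat\'ern prior \citep{boro,lhb}. This is the centered Gaussian process with covariance
\[
\sigma^2\sum_l(\alpha^2+\lambda_l)^{-\nu-1}\phi_l(x)\phi_l(x'),
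\]
where $\sigma,\alpha>0$ and $\nu>1$ are fixed and $\tau$ is known. In this section $\hf$ is the posterior mean under \eqref{eq:model}, and $V(\Lambda)$ is the posterior variance of a linear functional $\Lambda$.

Let $\hg$ be any measurable choice of a maximizer of $\oG(\hf,\cdot)$ among closed curves of length at most $\ell_{\max}$. A maximizer exists whenever the supremum is positive. The usual credible interval for its average wombling measure is
\[
I_n=\oG(\hf,\hg)\pm z_*\,V(\Gamma_{\hg})^{1/2}/\ell(\hg),
\]
where $z_*>0$ is a fixed normal quantile. Put $h=n^{-1/(2\nu+2)}$.

\begin{theorem}[Selection bias and coverage]\label{thm:bayes}
Let the data be generated by $f_0\in C^\infty(\MM)$. Suppose that $\Theta(f_0)>0$ is attained on a smooth simple closed curve $\gamma_0$ with $\ell(\gamma_0)<\ell_{\max}$.
\begin{enumerate}
\item[(i)] If $1<\nu<5/2$, then with probability tending to one,
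\[
c\,h^{4(\nu-1)/3}\le\oG(\hf,\hg)-\Theta(f_0)\le\oG(\hf,\hg)-\oG(f_0,\hg)\le Ch^{4(\nu-1)/3},
\]
while $I_n$ has length at most $Ch^{\nu-1/2}$. Hence $I_n$ lies above the true average wombling measure of every closed curve, and $\PP\{\oG(f_0,\hg)\in I_n\}\to0$.
\item[(ii)] Let $\nu=5/2$ and let the data be generated by $\varepsilon f_0$ instead. Then
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\PP\{\oG(\varepsilon f_0,\hg)\in I_n\}=0.
\]
\item[(iii)] Let $\nu>5/2$. Suppose that for some $G\in C^\infty(\MM)$ and $c>0$,
\begin{equation}\label{eq:nondeg}
|{*df_0}+dG|_g(x)\le\Theta(f_0)\{1-c\,d(x,\gamma_0)^2\}\quad\text{for all }x\in\MM.
\end{equation}
Then $\liminf_n\PP\{\oG(f_0,\hg)\in I_n\}\ge\PP\{|N(0,1)|\le z_*\}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:nondeg} is a nondegeneracy assumption. It forces the wombling measure to drop quadratically as a curve moves away from $\gamma_0$. The proof also shows that on any smooth closed curve fixed in advance, the interval has at least nominal asymptotic coverage for every $\nu>1$. The failure in (i) is therefore due to selection alone.

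\section{Special cases}\label{sec:special}

Let $\gamma_0$ be a smooth simple closed curve that separates $\MM$, such as a circle of latitude on $\mathbb S^2$. Let $z$ be the signed distance to it, increasing along $\mathbf n$. Take $f_0=\varphi(z)$, where $\varphi$ is smooth and nondecreasing, and is constant on each side outside a thin tube. If $\varphi'$ has a positive maximum at $0$, then $\Theta(f_0)=\varphi'(0)$ is attained on $\gamma_0$. If this maximum is unique and $\varphi'''(0)<0$, then \eqref{eq:nondeg} holds with $G=0$. Thus Theorem~\ref{thm:bayes} applies to the simplest model of a smooth front.

For $\nu=3/2$, a standard choice in wombling, the selection bias has order $n^{-2/15}$ and the interval has length $O(n^{-1/5})$. For $\nu=2$, the value in the experiments of \citet{lhb}, the two orders are $n^{-2/9}$ and $n^{-1/4}$, so the ratio diverges slowly. The other standard choice, $\nu=5/2$, is exactly critical. For $\beta=2$, the exponents for the gradient, the strongest boundary and a known curve are $1/6$, $2/11$ and $1/5$.

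\section{Discussion}

The search for a boundary has a statistical cost that no estimator avoids when $\beta<3$. The Mat\'ern posterior pays a related cost when $\nu<5/2$, even for a smooth field, and its credible interval does not account for it. In particular, the regularity needed to define derivatives is less than that needed to report them on an optimized curve.

Several restrictions remain. For $\beta<3$ our bounds differ by a power of $\log n$. The bandwidth depends on $\beta$, and the constant in Theorem~\ref{thm:simul} is not explicit. Theorem~\ref{thm:bayes} concerns one selection rule and an untruncated prior with fixed parameters. It does not cover selection of contours. We have not treated surfaces with boundary or hypersurfaces in higher dimensions.

\appendix

\section{Proofs for Section \ref{sec:stab}}\label{app:stab}

We repeatedly use Stokes' theorem with $d(*dv)=\Delta v\,dV_g$. The difference of $\Gamma(v,\cdot)$ between the two ends of a homotopy, of closed curves or with fixed endpoints, is the integral of $\Delta v$ over the signed area swept out.

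\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $\|v\|_\delta\le1$ and write $v=\sum_{k\ge0}v_k$. Here $v_0$ contains the modes with $\delta\sqrt{\lambda_l}\le1$, and $v_k$ those with $2^{k-1}<\delta\sqrt{\lambda_l}\le2^k$. With $b=2^{-k}\delta$ we have $\|v_k\|_{H^m}\lesssim b^{-m}2^{-ks}$ for each fixed $m$.

Cover $\MM$ by balls $B(a_i,b)$ whose triples have bounded overlap. The rescaled embedding $H^2\subset L^\infty$ gives, for $j=1,2$,
\begin{equation}\label{eq:local}
\sum_i\sup_{B(a_i,2b)}|\nabla^jv_k|^2\lesssim b^{-2}\sum_{m=0}^2b^{2m}\|v_k\|^2_{H^{j+m}}\lesssim b^{-2-2j}4^{-ks}.
\end{equation}
The curve spends time at most $Ab$ in each $B(a_i,b)$. By Cauchy--Schwarz,
\[
\int_0^T\sup_{B(\gamma(t),b)}|\nabla^jv_k|\,dt\lesssim T^{1/2}b^{-1/2-j}2^{-ks}.
\]
The case $j=1$ bounds $|\Gamma(v_k,\gamma)|$, and summing over $k$ gives the first assertion.

If $d_\infty\le b$, join $\gamma(t)$ to $\gamma'(t)$ by minimizing geodesics. Stokes' theorem and the case $j=2$ then bound $|\Gamma(v_k,\gamma)-\Gamma(v_k,\gamma')|$ by $Cd_\infty T^{1/2}b^{-5/2}2^{-ks}$. In all cases, therefore, this difference is at most
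\[
CT^{1/2}b^{-3/2}2^{-ks}\min(1,d_\infty/b)\le C(T/\delta^3)^{1/2}(d_\infty/\delta)^\vartheta\,2^{-k(s-3/2-\vartheta)},
\]
which is summable in $k$.
\end{proof}

We record two standard facts. First, the unit ball of $H^1(0,1)$ has logarithmic covering number at most $C/\varepsilon$ at radius $\varepsilon$ in the uniform norm \citep{bs}.

Second, let $e$ be a noise at resolution $\delta$, and let $\mathcal K$ be a set of functionals with $\|\Lambda\|_\delta^*\le D$. Suppose that its logarithmic covering number at radius $\varepsilon D$ is at most $H\varepsilon^{-q}$ for $0<\varepsilon\le1$, where $q<2$. Then
\begin{equation}\label{eq:gauss}
\PP\Big\{\sup_{\Lambda\in\mathcal K}|\Lambda(e)|>Cn^{-1/2}D(1+\sqrt H+t)\Big\}\le2e^{-t^2},\qquad t\ge0.
\end{equation}
Indeed, the mean of $\Lambda(e)$ is at most $(K/n)^{1/2}D$. Dudley's entropy bound and Borell's inequality apply to the centered part \citep[Chapter 2]{gn}.

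Summing \eqref{eq:local} over $k$ shows that $\|\nabla v\|_\infty\lesssim\delta^{-2}\|v\|_\delta$. It also shows that $\nabla v$ has H\"older norm $O(\delta^{-3}\|v\|_\delta)$ for some positive exponent. The directional derivatives at points thus form a set $\mathcal K$ with $D\asymp\delta^{-2}$, $H\lesssim\log(2/\delta)$ and $q=1$. When $\omega\le1$ we have $\delta\ge n^{-1/4}$, so \eqref{eq:gauss} gives
\begin{equation}\label{eq:sup}
\PP\{\|\nabla e\|_\infty>C\omega\sqrt{\log n}\}\le n^{-3}.
\end{equation}

Call a closed curve \emph{$T$-taut} if its length exceeds $T$ and each subarc of length $l\le T$ has endpoints at distance at least $l/2$. A maximizer in the next lemma exists by the Arzel\`a--Ascoli theorem. Under uniform convergence with bounded speed, $\Gamma(U,\cdot)$ is continuous and length is lower semicontinuous.

\begin{lemma}\label{lem:taut}
Let $U\in C^1(\MM)$ and $\mu>0$. Suppose that $|\oG(U,\cdot)|\le\mu/3$ on closed curves of length at most $2T$. Let a nonconstant $\gamma$ maximize $\Gamma(U,\cdot)-\mu\ell$ among closed curves whose length is at most a given bound, with nonnegative maximum. Then $\gamma$ is $T$-taut.
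\end{lemma}

\begin{proof}
Nonconstant closed curves of length at most $T$ have negative value, so $\ell(\gamma)>T$. Suppose that a subarc of length $l\le T$ has endpoints at distance $l'<l/2$. Replacing it by a minimizing geodesic shortens the curve and raises the value by at least $\mu(l-l')-\mu(l+l')/3>0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $\Theta=\Theta(u)$. We show that, with probability at least $1-2n^{-3}$,
\begin{equation}\label{eq:onesided}
\Theta(u+e)\le\Theta+C_1r .
\end{equation}
Applying this to the noises $2e$ and $-2e$ gives \eqref{eq:stab}. In turn \eqref{eq:stab} gives $\Theta(u+e)\le\Theta+Cr$. Along a maximizing sequence for $u$ it gives $\Theta(u+e)\ge\Theta-Cr$. Rearranging \eqref{eq:stab} then yields \eqref{eq:stab2}.

\emph{Step 1: local convexity.} Let $d(x,y)\le T$ and use normal coordinates at $x$. Let $\mathcal B_{xy}$ be the set of $H^1$ paths on $[0,T]$ from $x$ to $y$ with Euclidean energy $\|\dot\gamma\|_2^2\le4T$. This set is closed and convex, and its paths stay within distance $2T$ of $x$. For $T_0$ small, it contains all paths from $x$ to $y$ of speed at most one. Define
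\[
\mathcal A(\gamma)=\frac\Theta2\int_0^T(|\dot\gamma|_g^2+1)\,dt-\Gamma(u,\gamma)\ \ge\ \Theta\,\ell(\gamma)-\Gamma(u,\gamma).
\]
Consider a segment $\gamma_\xi=\gamma+\xi w$ in $\mathcal B_{xy}$. Since $w$ vanishes at the endpoints, $\|w\|_\infty\le\sqrt T\|\dot w\|_2$. Hence
\[
\frac{d^2}{d\xi^2}\,\frac12\int|\dot\gamma_\xi|_g^2
=\int\Big\{g(\dot w,\dot w)+2(\partial_wg)(\dot\gamma_\xi,\dot w)+\tfrac12(\partial_w^2g)(\dot\gamma_\xi,\dot\gamma_\xi)\Big\}
\ge(1-CT)\|\dot w\|_2^2 .
\]
With $B=\Delta u\sqrt{\det g}$, Stokes' theorem gives $\frac d{d\xi}\Gamma(u,\gamma_\xi)=\int B(\gamma_\xi)\,w\wedge\dot\gamma_\xi$. Therefore
\[
\Big|\frac{d^2}{d\xi^2}\Gamma(u,\gamma_\xi)\Big|
=\Big|\int\{B\,w\wedge\dot w+(\partial_wB)\,w\wedge\dot\gamma_\xi\}\Big|
\le Cc_0\Theta\|\dot w\|_2^2
\]
by \eqref{eq:T}. For $T_0$ and $c_0$ small, the second derivative of $\mathcal A$ is at least $\frac\Theta2\|\dot w\|_2^2$. So $\mathcal A$ has a unique minimizer $\gamma_{xy}$ in $\mathcal B_{xy}$, which does not depend on the noise, and
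\begin{equation}\label{eq:convex}
\mathcal A(\gamma)-\mathcal A(\gamma_{xy})\ge\tfrac14\Theta T\,\theta(\gamma)^2,\qquad \theta(\gamma)=T^{-1/2}\|\dot\gamma-\dot\gamma_{xy}\|_2\le4 .
\end{equation}

\emph{Step 2: the noise on short arcs.} Let $\mathcal G$ be an $\eta$-net of $\MM$, with $\eta=n^{-2}$ and $O(n^4)$ points. Fix $x,y\in\mathcal G$ with $d(x,y)\le T$, and fix $\theta>0$. Consider the $16$-regular paths in $\mathcal B_{xy}$ with $\theta(\gamma)\le\theta$. After rescaling time, the differences $\gamma-\gamma_{xy}$ lie in an $H^1(0,1)$ ball of radius $C\theta T$. By Lemma~\ref{lem:trace}, \eqref{eq:gauss} applies to their functionals with
\[
D\asymp(T/\delta^3)^{1/2},\qquad H\asymp\theta T/\delta,\qquad q=1/\vartheta<2 .
\]
Note that $n^{-1/2}D\asymp\omega\sqrt{\delta T}$. Take $t=C\sqrt{\log n}$ and a union bound over $x$, $y$ and dyadic $\theta\in[\delta/T,4]$. With probability at least $1-n^{-3}$, every $16$-regular path in any of these sets $\mathcal B_{xy}$ satisfies
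\begin{equation}\label{eq:arc}
|\Gamma(e,\gamma)|\le CT\big\{\omega\sqrt{\theta(\gamma)}+\omega\sqrt{\delta\log n/T}\big\}\le\tfrac14\Theta T\,\theta(\gamma)^2+C_2Tr .
\end{equation}
The last step is Young's inequality, with $\Theta\ge a$.

\emph{Step 3: reduction to a taut curve.} Put $U=u+e$. A closed curve of length $l\le2T$ can be contracted across area $O(l^2)$, so $|\oG(u,\cdot)|\le\Theta/8$ on it if $c_0$ is small. By \eqref{eq:sup} we may assume $\|\nabla e\|_\infty\le\Theta/8$. Thus
\begin{equation}\label{eq:short}
|\oG(U,\cdot)|\le\Theta/4\quad\text{on closed curves of length at most }2T.
\end{equation}
Suppose that \eqref{eq:onesided} fails, and put $\mu=\Theta+C_1r$. Some closed curve then has $\Gamma(U,\cdot)-\mu\ell>0$. Maximize this quantity among closed curves that are no longer than it. By Lemma~\ref{lem:taut} we obtain a $T$-taut curve $\gamma$ with $\oG(U,\gamma)>\mu$.

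\emph{Step 4: cutting the curve.} Choose positive integers $k,N$ with $k\ell(\gamma)/N\in[T-3\eta,T-2\eta]$. Traverse $\gamma$ exactly $k$ times and cut the result into $N$ arcs of equal length. Join each cut point to a nearest point of $\mathcal G$ by a minimizing geodesic, and attach that geodesic to both adjacent arcs.

This gives paths $\gamma_1,\dots,\gamma_N$ between successive net points $y_0,\dots,y_N=y_0$. Parametrize each on $[0,T]$ with constant speed, which lies in $[1/2,1]$. By tautness each has length at most $4b+2b+2b$ in any ball of radius $b$, so each is $16$-regular. The added geodesics cancel in line integrals, so $\sum_j\Gamma(v,\gamma_j)=k\Gamma(v,\gamma)$ for every $v$.

The minimizers $\gamma_{y_{j-1}y_j}$ also join up to form a closed curve. The sum of their actions is therefore nonnegative, by the definition of $\Theta$. Since $\mathcal A(\gamma_j)\le\Theta T-\Gamma(u,\gamma_j)$, summing \eqref{eq:convex} gives
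\[
\tfrac14\Theta T\sum_j\theta(\gamma_j)^2\le\Theta NT-k\Gamma(u,\gamma).
\]
Together with \eqref{eq:arc}, this yields
\[
k\Gamma(U,\gamma)\le(\Theta+C_2r)NT\le(\Theta+C_2r)(1+4\eta/T)\,k\ell(\gamma).
\]
Finally, $\eta/T\le n^{-7/4}\le r\lesssim1$. For $C_1$ large this contradicts $\oG(U,\gamma)>\mu$.
\end{proof}

\section{Proofs for Section \ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:simul} and of the upper bounds in Theorem~\ref{thm:minimax}]
Let $\delta=r_n^{1/(\beta-1)}$, so that $n\delta^2\to\infty$. In each chart of a fixed finite atlas take a grid of mesh $\delta$. At each grid point, fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares to the data in the surrounding square of side $2\delta$. Glue these polynomials with a smooth partition of unity at scale $\delta$, and glue the charts with a fixed partition of unity. This defines $\hf=SY=\sum_iw_iY_i$.

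By quasi-uniformity, the rescaled Gram matrices are bounded below by multiples of Riemann sums for a fixed positive definite matrix. Hence $w_i$ is supported in $B(x_i,C\delta)$ and $|\nabla^jw_i|\lesssim\delta^{-j}(n\delta^2)^{-1}$. The smoother in each chart reproduces polynomials. Comparison with the Taylor polynomial of $f$ shows that $u=Sf$ satisfies
\begin{equation}\label{eq:bias}
\|\nabla(u-f)\|_\infty\lesssim\delta^{\beta-1},\qquad\|\nabla^ju\|_\infty\lesssim1+\delta^{\beta-j}\quad(j\le3).
\end{equation}

The weight bounds and Cauchy--Schwarz give $\|Sy\|_{H^j}^2\lesssim\delta^{-2j}n^{-1}|y|^2$ for $y\in\RR^n$. Since $\EE\Lambda(S\epsilon)^2=\tau^2\sup_{|y|\le1}\Lambda(Sy)^2$, the field $e=S\epsilon$ is a noise at resolution $\delta$, with $s=3$. By \eqref{eq:bias}, for large $n$ condition \eqref{eq:T} holds with bounds $a/2$ and $2R$ and with
\[
T=c\min\{1,\delta^{(3-\beta)/2}\}\ge\delta.
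\]

If $\beta<3$, then $\omega\sqrt{\log n}=\delta^{3(\beta-1)/4}$ and $\sqrt{\delta/T}\asymp\delta^{(\beta-1)/4}$. If $\beta\ge3$, then $\omega\sqrt{\log n}=\delta^{\beta-3/2}$ and $\frac43(\beta-\frac32)\ge\beta-1$. In both cases $r\lesssim\delta^{\beta-1}=r_n$. Theorem~\ref{thm:stab} and the first bound in \eqref{eq:bias} prove Theorem~\ref{thm:simul}. Truncating at $R$ bounds the loss on the exceptional event, which gives the upper bounds on $\mathcal R_n$.
\end{proof}

The next construction is also used in Appendix~\ref{app:bayes}. Let $f_0$ be smooth, and let $\Theta_0=\Theta(f_0)>0$ be attained on a smooth simple closed curve $\gamma_0$. Use Fermi coordinates $(y,z)$ near $\gamma_0$. Here $y\in\RR/3\mathbb Z$ is proportional to arclength, and $z$ is signed distance along $\mathbf n$.

For a periodic $\zeta$ that is small in $C^1$, let $\gamma_\zeta$ be the graph $z=\zeta(y)$. The quantity $\Gamma(f_0,\gamma_\zeta)-\Theta_0\ell(\gamma_\zeta)$ is the integral of a smooth function of $(y,\zeta,\zeta')$. It is nonpositive and vanishes at $\zeta=0$, so its linear term vanishes. Therefore
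\begin{equation}\label{eq:quad}
\Gamma(f_0,\gamma_\zeta)-\Theta_0\ell(\gamma_\zeta)\ge-C\|\zeta\|_{C^1}^2 .
\end{equation}
Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Put $\psi(t)=t\chi(t)$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
We use the standard mixture bound \citep[Chapter 2]{tsy}. Let $v$ be a random perturbation with $\Theta(f_0+v)\ge\Theta_0+\varpi$ always, and let $v'$ be an independent copy. If
\begin{equation}\label{eq:chi}
\EE\exp\Big\{\tau^{-2}\sum_iv(x_i)v'(x_i)\Big\}\le2,
\end{equation}
then the mixture is within $\chi^2$-divergence $1$, hence total variation $1/2$, of the law under $f_0$. The minimax risk over $f_0$ and the functions $f_0+v$ is then at least $c\varpi$.

For the class $\mathcal F$ we take $f_0=a\varphi(z)$ as in Section~\ref{sec:special}, around a small geodesic circle, with $0\le\varphi'\le1$ and $\varphi'=1$ near zero. Then $\Theta_0=a$, and $\|f_0\|_{C^\beta}<R$ if $R/a$ is large. Below, $\eta>0$ is a small constant and $\|v\|_{C^\beta}\le C\eta$. All the functions used thus lie in $\mathcal F$, or in the prescribed neighborhood.

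\emph{The case $\beta\ge3$.} Let $\delta=(\log n/n)^{1/(2\beta+1)}$. Put $v=\eta\delta^\beta\psi(z/\delta-3j)$, with $j$ uniform on $\{1,\dots,\lfloor c/\delta\rfloor\}$. The curve $z=3j\delta$ shows that $\Theta(f_0+v)\ge a+\eta\delta^{\beta-1}$. Different $j$ give disjoint supports, each containing $O(n\delta)$ sites. The left side of \eqref{eq:chi} is therefore at most $1+C\delta\,n^{C\eta^2}$, which tends to one for small $\eta$.

\emph{The case $1<\beta<3$.} Here $f_0$ may be any function as in \eqref{eq:quad}. Set
\[
\delta=(n\log^2n)^{-2/(3\beta+5)},\qquad\kappa=\frac{\eta\,\delta^{(\beta-1)/2}}{\log n},\qquad 2^J\le\kappa/\delta<2^{J+1}.
\]
Since $\beta<3$, we have $1\le J\le C\log n$ for large $n$. Let $U_{jk}$ be independent and uniform on $[-1,1]$. For $-1\le y<2$, define
\[
\zeta(y)=\kappa\,\chi(y-\tfrac12)\sum_{j=1}^J\sum_{k\in\mathbb Z}2^{-j}U_{jk}\,\chi(2^jy-k),\qquad
v=\eta\delta^\beta\chi(4y-2)\,\psi\Big(\frac{z-\zeta(y)}\delta\Big).
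\]
Then $\|\zeta\|_{C^1}\le C\eta\delta^{(\beta-1)/2}$, and $|\zeta^{(m)}|\lesssim\delta^{1-m}$ for each fixed $m\ge1$. It follows that $\|v\|_{C^\beta}\le C\eta$.

On $\gamma_\zeta$ we have $\nabla v=\eta\delta^{\beta-1}\chi(4y-2)\nabla(z-\zeta)$, so $\Gamma(v,\gamma_\zeta)\ge c\eta\delta^{\beta-1}$. The loss in \eqref{eq:quad} is only $C\eta^2\delta^{\beta-1}$. Hence $\Theta(f_0+v)\ge\Theta_0+c\eta\delta^{\beta-1}$ for small $\eta$.

It remains to check \eqref{eq:chi}. Let $\widetilde\zeta$ be the path defining $v'$, and put
\[
E_y=\{|\zeta(y)-\widetilde\zeta(y)|\le4\delta\},\qquad O=\int_0^1\mathbf 1_{E_y}\,dy .
\]
Surround the sites where $vv'\ne0$ by disjoint coordinate squares of side $cn^{-1/2}\le\delta$. These squares lie in the region where $0\le y\le1$, $E_y$ occurs and $|z-\zeta(y)|\le3\delta$. There are thus at most $Cn\delta O$ such sites. The exponent in \eqref{eq:chi} is at most $tO$, with $t=C\eta^2n\delta^{2\beta+1}$.

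Condition on $\widetilde\zeta$. Let $\mathcal H_y$ be generated by the $U_{jk}$ whose bumps meet $(-\infty,y]$, so that $E_y\in\mathcal H_y$. For $0\le y<y'\le1$, choose $j$ with $2^{-j}\le(y'-y)/2<2^{1-j}$, and $k$ with $|2^jy'-k|\le1/2$. If $j\le J$, then $U_{jk}$ is independent of $\mathcal H_y$ and enters $\zeta(y')$ with coefficient $\kappa2^{-j}\ge\kappa(y'-y)/4$. Therefore
\[
\PP(E_{y'}\mid\mathcal H_y)\le\min\Big\{1,\frac{C\delta}{\kappa(y'-y)}\Big\}.
\]
If $j>J$, this bound holds trivially because $y'-y\lesssim\delta/\kappa$.

The integral of the bound over $y'\in(y,1]$ is at most $m=C(\delta/\kappa)\log n$. Ordering the variables and conditioning successively, as in Khas'minskii's lemma, gives $\EE O^k\le k!\,m^k$. Moreover,
\[
tm=C\eta\,n\,\delta^{(3\beta+5)/2}\log^2n=C\eta\le1/2
\]
for small $\eta$. Thus $\EE e^{tO}\le(1-tm)^{-1}\le2$. This proves the lower bound $c\delta^{\beta-1}=c(n\log^2n)^{-\rho}$.
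\end{proof}

\section{Proofs for Section \ref{sec:bayes}}\label{app:bayes}

Take $s=\nu+1$, so that $nh^{2s}=1$. Put $e=\hf-f_0$ and $\varsigma=(nh^3)^{-1/2}=h^{\nu-1/2}$. The reproducing kernel Hilbert space $\HH$ of the prior is $H^s$ with an equivalent norm. Define
\[
\langle v,v'\rangle_n=\tau^{-2}\sum_iv(x_i)v'(x_i)+\langle v,v'\rangle_{\HH}.
\]
For a functional $\Lambda$ that is bounded on $\HH$, let $k_\Lambda$ be its representer in this inner product. Gaussian conjugacy gives $V(\Lambda)=\|k_\Lambda\|_n^2$ and $\Lambda(\hf)=\tau^{-2}\sum_ik_\Lambda(x_i)Y_i$. Consequently
\begin{equation}\label{eq:rep}
\Lambda(e)=\tau^{-2}\sum_ik_\Lambda(x_i)\epsilon_i-\langle k_\Lambda,f_0\rangle_\HH .
\end{equation}
The variance of $\Lambda(e)$ is $W(\Lambda)=\tau^{-2}\sum_ik_\Lambda(x_i)^2$.

\begin{lemma}\label{lem:post}
For every such $\Lambda$,
\[
W(\Lambda)\le V(\Lambda)\lesssim n^{-1}(\|\Lambda\|_h^*)^2,\qquad|\EE\Lambda(e)|\lesssim n^{-1/2}V(\Lambda)^{1/2}.
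\]
In particular, $e$ is a noise at resolution $h$. For every $v\in\HH$,
\begin{equation}\label{eq:dual}
|\Lambda(v)|\le W(\Lambda)^{1/2}\,\tau^{-1}\Big\{\sum_iv(x_i)^2\Big\}^{1/2}+V(\Lambda)^{1/2}\|v\|_\HH .
\end{equation}
\end{lemma}

\begin{proof}
The balls $B_i=B(x_i,\kappa_0n^{-1/2})$ cover $\MM$, and their doubles have bounded overlap. The Sobolev and Poincar\'e inequalities give
\[
\sup_{B_i}|v-v(x_i)|^2\lesssim\int_{2B_i}(|\nabla v|^2+n^{-1}|\nabla^2v|^2).
\]
Summing yields $n\|v\|_{L^2}^2\lesssim\sum_iv(x_i)^2+\|v\|_{H^2}^2$. Hence $n\|v\|_h^2\lesssim\|v\|_n^2$, and the bound on $V$ follows by duality. The bound $W\le V$ is immediate. Next,
\[
|\langle k_\Lambda,f_0\rangle_\HH|\lesssim\|k_\Lambda\|_{L^2}\|f_0\|_{H^{2s}}\lesssim n^{-1/2}\|k_\Lambda\|_n,
\]
which bounds the mean in \eqref{eq:rep}. Finally, \eqref{eq:dual} is Cauchy--Schwarz applied to the two parts of $\langle k_\Lambda,v\rangle_n$.
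\end{proof}

For a fixed curve with $V(\Gamma_\gamma)>0$, the ratio $\Gamma(e,\gamma)/V(\Gamma_\gamma)^{1/2}$ is therefore Gaussian, with mean $o(1)$ and variance at most one. This proves the claim about curves fixed in advance.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
\emph{Step 1: upper bounds.} Apply Theorem~\ref{thm:stab} with $u=f_0$, $\delta=h$ and a small constant $T$. Here $\omega=h^{\nu-1}$, so
\[
r\asymp h^{4(\nu-1)/3}+\varsigma\sqrt{\log n}.
\]
Work on the event of that theorem and of \eqref{eq:sup}. By \eqref{eq:stab} at $\gamma_0$, we have $\oG(\hf,\hg)\ge\oG(\hf,\gamma_0)\ge\Theta_0-Cr$. Then \eqref{eq:stab2} gives
\begin{equation}\label{eq:upper}
|\oG(e,\hg)|\le Cr,\qquad\Theta_0-\oG(f_0,\hg)\le Cr .
\end{equation}
The curve $\hg$ maximizes $\Gamma(\hf,\cdot)-\mu\ell$ for $\mu=\oG(\hf,\hg)$, and $\mu\ge3\Theta_0/4$ for large $n$. By \eqref{eq:short} and Lemma~\ref{lem:taut}, it is $T$-taut. Its length lies in $[T,\ell_{\max}]$. Its constant-speed parametrization on $[0,1]$ is thus $A$-regular, with $A$ depending only on $T$ and $\ell_{\max}$. Lemmas~\ref{lem:trace} and~\ref{lem:post} now show that $I_n$ has length at most $C\varsigma$.

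\emph{Step 2: many nearly optimal curves.} Let $b=K_1h$, where $K_1$ is a large constant chosen below. Let $N\ge8$ be an integer with $Nb\to0$. For $p\in\{0,1\}^N$, let $\gamma_p$ be the graph of the periodic function
\[
\zeta_p(y)=2b\sum_{j=1}^Np_j\,\chi\{2(Ny/3-j)\}.
\]
The bumps have disjoint supports and $\|\zeta_p\|_{C^1}\lesssim Nb$. For large $n$ these curves are uniformly regular and shorter than $\ell_{\max}$, so $V(\Gamma_{\gamma_p})\le C\varsigma^2$ with $C$ independent of $K_1$. By the Varshamov--Gilbert bound there is a set $\mathcal P$ of at least $2^{N/8}$ vectors, any two of which differ in at least $N/8$ places.

For distinct $p,p'\in\mathcal P$, put $\Lambda=\Gamma_{\gamma_p}-\Gamma_{\gamma_{p'}}$ and
\[
v=b\,\psi(z/b)\sum_j(p'_j-p_j)\,\chi\{4(Ny/3-j)\}.
\]
Over the support of each nonzero summand, one of the two curves runs along $z=0$, where $\partial_zv$ has the sign that contributes positively to $\Lambda(v)$. The other runs along $z=2b$, outside the support of $v$. Hence $\Lambda(v)\ge c$.

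The function $v$ is supported in a strip of width $2b$, and its derivatives of order $m$ are $O(b^{1-m})$. Thus $\sum_iv(x_i)^2\lesssim nb^3$ and, by interpolation, $\|v\|_\HH^2\lesssim b^{3-2s}$. Since $\varsigma=h^{s-3/2}$, the last term of \eqref{eq:dual} is at most $CK_1^{3/2-s}$. Fix $K_1$ so that this is at most $c/2$. Then
\begin{equation}\label{eq:sep}
W(\Gamma_{\gamma_p}-\Gamma_{\gamma_{p'}})\ge c\varsigma^2 .
\end{equation}
The same argument with $v=b\psi(z/b)$ gives $V(\Gamma_{\gamma_0})\ge W(\Gamma_{\gamma_0})\ge c\varsigma^2$.

By \eqref{eq:sep} and Sudakov's minoration, the expected maximum over $\mathcal P$ of the centered variables $\Gamma(e,\gamma_p)-\EE\Gamma(e,\gamma_p)$ is at least $c\varsigma\sqrt N$. Their variances are at most $C\varsigma^2$, and the means are $o(\varsigma)$. Borell's inequality and \eqref{eq:quad} therefore give, with probability at least $1-e^{-cN}$,
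\begin{equation}\label{eq:gain}
\max_{p\in\mathcal P}\{\Gamma(\hf,\gamma_p)-\Theta_0\ell(\gamma_p)\}\ge c\varsigma\sqrt N-C_3h^2N^2 .
\end{equation}
When the right side is positive, dividing it by $\ell_{\max}$ gives a lower bound for $\oG(\hf,\hg)-\Theta_0$.

\emph{Step 3: parts (i) and (ii).} For $1<\nu<5/2$, take $N=\lfloor c'h^{(2\nu-5)/3}\rfloor$ with $c'$ small. Then $N\to\infty$ and $Nh\to0$, and the right side of \eqref{eq:gain} is at least $ch^{4(\nu-1)/3}$. In this range $\varsigma\sqrt{\log n}=o(h^{4(\nu-1)/3})$. Part (i) follows from Step 1 and \eqref{eq:upper}.

For $\nu=5/2$ we have $\varsigma=h^2$. Replacing $f_0$ by $\varepsilon f_0$ multiplies $\Theta_0$ and $C_3$ by $\varepsilon$. It does not change $T$, the other constants in \eqref{eq:gain}, or the bound on the length of $I_n$. Take $N=\lfloor\varepsilon^{-1/2}\rfloor$. With probability at least $1-e^{-cN}-o(1)$, the lower endpoint of $I_n$ exceeds $\varepsilon\Theta_0$ by at least $h^2(c\sqrt N-C)$. This is positive for small $\varepsilon$, which proves (ii).

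\emph{Step 4: part (iii).} For $\nu>5/2$ we have $r=o(h^2)$. Let $X$ be the vector field dual to $(*df_0+dG)/\Theta_0$. By \eqref{eq:nondeg}, $|X|\le1$. Since $\gamma_0$ attains $\Theta_0$, the field $X$ is its unit tangent along it. For any closed curve $\gamma$ of unit speed,
\begin{align*}
\Theta_0\ell(\gamma)-\Gamma(f_0,\gamma)&=\frac{\Theta_0}2\int\{|\dot\gamma-X|^2+1-|X|^2\}\,dt\\
&\ge c\int\{|\dot\gamma-X|^2+d(\gamma,\gamma_0)^2\}\,dt .
\end{align*}
For $\hg$ the left side is $O(r)$, by \eqref{eq:upper}. Since $\hg$ has unit speed and length at least $T$, it lies in the Fermi tube for large $n$. There $X=\{3/\ell(\gamma_0)\}\partial_y+O(|z|)$, so
\[
\|z\|_2+\|\dot z\|_2+\|\dot y-3/\ell(\gamma_0)\|_2\lesssim\sqrt r .
\]
Hence $\hg$ winds $k$ times around the tube, with $1\le k\le C$. Reparametrize it on $[0,1]$ with constant speed, starting where $y=0$. It then has the form $(3kt,0)+w(t)$ with $\|w\|_{H^1}\le C\sqrt r$.

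Let $\mathcal K$ be the set of functionals $\Gamma_\gamma-k\Gamma_{\gamma_0}$ over all $A$-regular closed curves of this form. By Lemma~\ref{lem:trace}, \eqref{eq:gauss} applies with $D\asymp h^{-3/2}(\sqrt r/h)^\vartheta$, $H=O(1)$ and $q=1/\vartheta$. Since $n^{-1/2}D=o(\varsigma)$, this and Lemma~\ref{lem:post} give
\[
\Gamma(e,\hg)=k\Gamma(e,\gamma_0)+o_P(\varsigma),\qquad V(\Gamma_{\hg})^{1/2}=kV(\Gamma_{\gamma_0})^{1/2}+o_P(\varsigma).
\]
As $V(\Gamma_{\gamma_0})\asymp\varsigma^2$, it follows that
\[
\frac{\Gamma(e,\hg)}{V(\Gamma_{\hg})^{1/2}}=\frac{\Gamma(e,\gamma_0)}{V(\Gamma_{\gamma_0})^{1/2}}+o_P(1).
\]
The first term on the right is Gaussian, with mean $o(1)$ and variance at most one. This proves (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2008)]{achz}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36:1726--1757, 2008.

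\bibitem[Banerjee and Gelfand(2006)]{bg}
S.~Banerjee and A.~E. Gelfand. Bayesian wombling: curvilinear gradient assessment under spatial process models. \emph{J. Amer. Statist. Assoc.}, 101:1487--1501, 2006.

\bibitem[Banerjee et~al.(2003)]{bgs}
S.~Banerjee, A.~E. Gelfand and C.~F. Sirmans. Directional rates of change under spatial process models. \emph{J. Amer. Statist. Assoc.}, 98:946--954, 2003.

\bibitem[Benjamini et~al.(1998)]{bpp}
I.~Benjamini, R.~Pemantle and Y.~Peres. Unpredictable paths and percolation. \emph{Ann. Probab.}, 26:1198--1211, 1998.

\bibitem[Birman and Solomjak(1967)]{bs}
M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73:331--355, 1967.

\bibitem[Borovitskiy et~al.(2020)]{boro}
V.~Borovitskiy, A.~Terenin, P.~Mostowsky and M.~P. Deisenroth. Mat\'ern Gaussian processes on Riemannian manifolds. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

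\bibitem[Chen and Gao(2025)]{cg}
X.~Chen and W.~Y. Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

\bibitem[Contreras et~al.(1998)]{cipp}
G.~Contreras, R.~Iturriaga, G.~P. Paternain and M.~Paternain. Lagrangian graphs, minimizing measures and Ma\~n\'e's critical values. \emph{Geom. Funct. Anal.}, 8:788--809, 1998.

\bibitem[Dembin et~al.(2024)]{dehp}
B.~Dembin, D.~Elboim, D.~Hadas and R.~Peled. Minimal surfaces in random environment. Preprint, 2024.

\bibitem[Gin\'e and Nickl(2016)]{gn}
E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem[H\"aggstr\"om and Mossel(1998)]{hm}
O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Ann. Probab.}, 26:1212--1231, 1998.

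\bibitem[Halder et~al.(2024)]{hbd}
A.~Halder, S.~Banerjee and D.~K. Dey. Bayesian modeling with spatial curvature processes. \emph{J. Amer. Statist. Assoc.}, 119:1155--1167, 2024.

\bibitem[Halder et~al.(2026)]{hsp}
A.~Halder, J.~R. Stinziano and J.~Persi. Bayesian wombling for tracking invasive species. arXiv:2611.10871, 2026.

\bibitem[Jermyn and Ishikawa(2001)]{ji}
I.~H. Jermyn and H.~Ishikawa. Globally optimal regions and boundaries as minimum ratio weight cycles. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 23:1075--1088, 2001.

\bibitem[Larkin and Ovchinnikov(1979)]{lo}
A.~I. Larkin and Yu.~N. Ovchinnikov. Pinning in type II superconductors. \emph{J. Low Temp. Phys.}, 34:409--428, 1979.

\bibitem[Leighton and Shor(1989)]{ls}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

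\bibitem[Li et~al.(2026)]{lhb}
D.~Li, A.~Halder and S.~Banerjee. Statistical inference for rates of change in spatial processes over Riemannian manifolds. arXiv:2601.02305, 2026.

\bibitem[Qiao(2021)]{qiao}
W.~Qiao. Nonparametric estimation of surface integrals on level sets. \emph{Bernoulli}, 27:155--191, 2021.

\bibitem[Rosa et~al.(2023)]{rosa}
P.~Rosa, V.~Borovitskiy, A.~Terenin and J.~Rousseau. Posterior contraction rates for Mat\'ern Gaussian processes on Riemannian manifolds. \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Stone(1982)]{stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem[Tsybakov(2009)]{tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Womble(1951)]{womble}
W.~H. Womble. Differential systematics. \emph{Science}, 114:315--322, 1951.

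\end{thebibliography}
\end{document}
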